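# Laplacian Canonization without Assumptions: Every Eigenspace of a Randomly Perturbed Graph Is Canonizable

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian canonization removes the sign and basis ambiguity of a spectral embedding by choosing a basis of each eigenspace in a permutation-equivariant way. The MAP algorithm of Ma, Wang and Wang does this under three assumptions, and it misses some eigenspaces that can be canonized. We show that an algorithm needing no assumptions is efficient, and succeeds on the whole spectrum, once the graph carries a little noise. Start from an arbitrary graph on $n$ nodes and flip each pair with probability $p\le 1/2$. If $np-\log n\to\infty$, then with high probability every eigenspace of the normalized Laplacian is canonizable, and this threshold is exact. Our algorithm, Recursive Axis Projection (RAP), sees one eigenspace at a time and is complete on all inputs. On the perturbed graph it runs in expected polynomial time, with no hypothesis on the multiplicities. The main tool is a new result on repeated entries of eigenvectors.

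## 1 Introduction

Laplacian eigenvectors are a common positional encoding for graph neural networks. An eigensolver returns an arbitrary orthonormal basis of each eigenspace, so one graph can receive many encodings. This ambiguity can be handled inside the network [11] or removed in pre-processing.

Ma, Wang and Wang [14] took the second route. They characterized the eigenspaces that admit an equivariant choice of basis and proposed Maximal Axis Projection (MAP). Their Theorems 3 and 5 show that MAP is a valid canonization provided the eigenspace satisfies their Assumptions 1–3. Two gaps remain. First, MAP is incomplete for repeated eigenvalues, and they ask for a complete algorithm. Second, some eigenspaces cannot be canonized by any method. Their argument that this is rare on random graphs is a simplified one, which replaces the Laplacian by a centered Wigner matrix.

General isomorphism algorithms give completeness, but not in polynomial time (Table 1). They also do not tell us whether a canonical basis exists. We close both gaps for randomly perturbed graphs. Appendix A discusses earlier work further.

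**Table 1.** Canonizing a $d$-dimensional eigenspace in $\mathbb R^n$. The last column concerns random or perturbed graphs.

| Method | Complete for $d>1$ | Time | All eigenspaces proved canonizable |
|---|---|---|---|
| MAP [14] | no | $n^{O(1)}$ | no |
| OAP [13] | left open in [13] | $n^{O(1)}$ | no |
| Point-set canonization [2] | yes (rational input) | $d^{O(d)}n^{O(1)}$ | no |
| Graph canonization [3] | yes | $e^{(\log n)^{O(1)}}$ | no |
| RAP | yes | $n^{O(1)}$ smoothed, $e^{(\log n)^{O(1)}}$ worst case | yes, at the exact threshold |

Our contributions are as follows.

- We prove that a perturbed graph has no delocalized eigenvector with a nonzero eigenvalue and a linear number of repeated entries. The same holds for entries that agree up to a fixed root of unity (Theorem 1).
- We deduce that $np-\log n\to\infty$ is exactly the noise level that makes every eigenspace canonizable for every starting graph (Theorem 2).
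- We give a complete algorithm (Theorem 3) whose expected running time is polynomial at that noise level (Theorem 4).

## 2 Spectral Embedding of Perturbed Graphs

Let $G$ be a simple graph on $[n]$ with adjacency matrix $A=(a_{ij})$. As in [14], put
$$D=\operatorname{diag}(1+\deg i),\qquad L=I_n-D^{-1/2}(I_n+A)D^{-1/2}.$$
The kernel of $L$ is spanned by the vectors $D^{1/2}\mathbf 1_C$, where $C$ ranges over the components of $G$.

**Perturbation.** Fix any graph $H$ on $[n]$. Flip each pair between edge and non-edge independently with probability $p\le1/2$, and call the result $G$. All our bounds are uniform in $H$. The empty $H$ gives $G(n,p)$. Taking $H$ random gives every model with independent edges whose probabilities lie in $[p,1-p]$, including stochastic block models. "With high probability" (whp) means with probability $1-o(1)$.

**Vectors.** A *level set* of a vector is a maximal set of coordinates on which it is constant. A coordinate is a *singleton* if its level set has size one. A vector is *sparse* if it has at most $n/100$ nonzero entries.

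**Computation.** We count exact arithmetic operations, square roots and comparisons.

## 3 Complete Laplacian Canonization

We address three questions.

1. What should a complete algorithm return? (Section 3.1)
2. When are all eigenspaces of a graph canonizable? (Section 3.2)
3. Can the canonical bases be found efficiently? (Section 3.3)

The proofs are in Appendix B.

### 3.1 Definition of Complete Canonization

A *symmetry* of a subspace $V\subseteq\mathbb R^n$ is a permutation matrix $\Sigma$ with $\Sigma V=V$. We call $V$ *canonizable* if every symmetry fixes every vector of $V$. This is the criterion of [14, Corollaries 1 and 2].

**Definition 1.** A *complete canonization* receives only an orthonormal basis $U\in\mathbb R^{n\times d}$ of $V$. It decides whether $V$ is canonizable and returns an orthonormal basis $\mathcal A(U)$ of $V$. For every permutation matrix $\Pi$ and every $Q\in O(d)$, it must satisfy
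$$\mathcal A(\Pi UQ)=\Pi\Sigma\,\mathcal A(U)\quad\text{for some symmetry }\Sigma\text{ of }V.$$

If $V$ is canonizable, then $\Sigma$ can be dropped, so $\mathcal A$ is basis-invariant and permutation-equivariant. It is also universal in the sense of [14]: if $\Pi U\ne U$, then $\Pi V\neq V$, so the two outputs differ.

**Remark.** A symmetry of one eigenspace need not be an automorphism of the graph. For example, take the disjoint union of two non-isomorphic, connected, asymmetric cubic graphs of equal order. It is asymmetric, but $\ker L$ is not canonizable.

### 3.2 Theoretical Properties of Perturbed Eigenspaces

A symmetry that acts nontrivially on $V$ has a complex eigenvector in $V\otimes\mathbb C$ whose entries are linked by a root of unity. Our first theorem excludes such links.

**Theorem 1 (Few coincidences).** Fix $c,\delta>0$ and let $np\ge c\log n$. For large $n$, the following holds with probability at least $1-e^{-n}$. Let $u\in\mathbb C^n$ be any non-sparse eigenvector of $L$ with a nonzero eigenvalue, and let $\zeta$ be any root of unity of order at most $n$. Then there are fewer than $\delta n$ disjoint pairs $(i,j)$ with $u_j=\zeta u_i$.

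A level set of size $b\ge2$ contains at least $b/3$ disjoint pairs. So the case $\zeta=1$ shows that all but fewer than $3\delta n$ coordinates of $u$ are singletons. Sparse eigenvectors are then the only obstruction to canonization, and we determine when they disappear.

**Theorem 2 (Canonizability).**

(a) If $np-\log n\to\infty$, then whp every eigenspace of $L$ is canonizable.

(b) If $H$ is empty and $np-\log n$ is bounded above, then some eigenspace is not canonizable with probability bounded away from zero.

(c) Fix $c\in(0,1]$ and let $np\ge c\log n$. Then whp there is a set $Z$ of at most $n^{1-c/2}$ nodes with the following property. For each eigenspace $V$, let $V_Z$ consist of its vectors supported in $Z$. Every symmetry of $V$ fixes the orthogonal complement of $V_Z$ in $V$ pointwise.

The spaces $V_Z$ have total dimension at most $|Z|$. Thus, even below the threshold, the ambiguity is confined to a vanishing fraction of the embedding.

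### 3.3 RAP: A Complete Algorithm

MAP ranks the axes by the lengths of their projections. RAP instead tries each axis as a pivot and uses its projection to rank the others.

**Step 1. Build a tree of bases.** A tree node holds an orthonormal list in $V$, and the list at the root is empty. The *residual* $V'$ of a node is the orthogonal complement of its list in $V$. Let $P'$ be the projector onto $V'$. If $V'=0$, the node is a leaf. Otherwise it has one child for each *pivot* $i$ with $P'e_i\ne0$, formed as follows.

- Put $v=P'e_i$, and list its singletons $j_1,j_2,\dots$ in decreasing order of $v_j$.
- Apply Gram–Schmidt to $P'e_i,P'e_{j_1},P'e_{j_2},\dots$, discard zero vectors, and append the result to the list.

The child's residual is
$$\{u\in V': u_i=u_{j_1}=u_{j_2}=\dots=0\}.\tag{1}$$

**Step 2. Select a leaf.** Each leaf holds a basis $B\in\mathbb R^{n\times d}$. Sort its rows lexicographically, and call the leaf *minimal* if the sorted matrix is lexicographically least among all leaves. Return the unsorted basis of a minimal leaf. Report "canonizable" exactly when all minimal leaves hold the same basis.

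**Fallback.** If the tree exceeds a quasipolynomial size $T(n)$, stop and apply Babai's canonical labelling [3] to $UU^\top$, as described in Appendix B.5.

**Theorem 3 (Completeness).** RAP is a complete canonization for every subspace of $\mathbb R^n$. Its worst-case time is $e^{(\log n)^{O(1)}}$.

**Theorem 4 (Smoothed running time).** Let $np-\log n\to\infty$.

(a) Whp the tree of every eigenspace of $L$ has depth one, and RAP canonizes each $d$-dimensional eigenspace in $O(n^2d(d+\log n))$ operations.

(b) The expected total time of RAP on all eigenspaces of $L$ is $n^{O(1)}$.

**Remark.** Worst-case polynomial time on arbitrary subspaces would solve Graph Automorphism in polynomial time in this model. Given a graph on $[d]$, form the matrix with two rows $e_i^\top$ for each node and one row $(e_i+e_j)^\top$ for each edge. A symmetry of its column space induces a linear map permuting this multiset of rows, and hence an automorphism. The converse also holds. So the column space is canonizable exactly when the graph is asymmetric.

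### 3.4 Summary

Theorems 2–4 together give our main result. *Let $H$ be any graph and let $np-\log n\to\infty$. In expected polynomial time, RAP canonizes every canonizable eigenspace of the perturbed graph, and whp these are all of its eigenspaces.* This replaces Assumptions 1–3 of [14] by about $\frac12 n\log n$ random flips. With fewer flips, no algorithm can canonize all eigenspaces whp for every $H$.

## 4 Conclusion

We found the exact noise level at which Laplacian canonization becomes possible on the whole spectrum, together with a complete algorithm that is efficient there. The results concern exact arithmetic, and we make no claim about numerical stability. We neither prove nor use that the perturbed spectrum is simple. Polynomial expected time below the threshold remains open for arbitrary $H$.

## Appendix A. Related Work

**Canonization.** OAP [13] strengthens MAP and uses Gram–Schmidt on ranked axis projections, a step that RAP borrows. PRiSM [9] is complete for graphs with simple spectrum and heuristic for higher multiplicities. The isomorphism and canonization algorithms of [2, 4] take time exponential in the multiplicity or dimension. The tree of RAP follows the individualization–refinement scheme [15]. Completeness alone, as in Theorem 3, is a routine consequence of such methods. The new statements are Theorems 1, 2 and 4.

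**Smoothed isomorphism.** Anastos, Kwan and Moore [1] study the same perturbation model. They canonically label the whole graph whp, by colour refinement for $np\ge(1+\varepsilon)\log n$ and by a stronger algorithm for $np\ge100$. Their algorithms read the adjacency matrix. By the remark in Section 3.1, asymmetry of a graph does not make its individual eigenspaces canonizable.

**Random eigenvectors.** Simple spectrum is known for random adjacency matrices [19, 12] and for the combinatorial Laplacian of dense random graphs [6]. For $G(n,1/2)$, whp no adjacency eigenvector is orthogonal to $\mathbf 1$ [16], which gives sign canonizability for that matrix. Distinct entries are known for generic real edge weights [17]. These results do not cover the normalized Laplacian or sparse discrete noise on an arbitrary graph.

Lemma 2 below is an exact counterpart of no-gaps delocalization [18, 6], and it uses the neighbour reshuffling of [6]. Weighing the number of structured vectors against their anti-concentration is a standard strategy [8, 19]. We apply it to equality patterns, which avoids nets and any bound on the norm of the adjacency matrix of $H$.

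## Appendix B. Proofs

Throughout, $k=np\ge c\log n$ and $n$ is large. Implied constants may depend on $c,\gamma,\delta$, but not on $H$ or $p$. Let $h_{ij}$ be the adjacency entries of $H$ and let $\xi_{ij}$ be the flip indicators. Then $a_{ij}=h_{ij}+\sigma_{ij}\xi_{ij}$ with fixed signs $\sigma_{ij}$.

Put $M(z)=I_n+A-zD$. A vector $u$ is an eigenvector of $L$ with eigenvalue $1-\mu$ exactly when $x=D^{-1/2}u$ is nonzero and $M(\mu)x=0$. This equation reads
$$\sum_j a_{ij}(x_j-\mu x_i)=(\mu-1)x_i\qquad(i\in[n]).\tag{2}$$
We call such a pair $(\mu,x)$, with $x\in\mathbb C^n$, a *solution*.

### B.1 Anti-concentration

We use two classical inequalities.

- **Erdős [7].** A sum of $h$ nonzero complex numbers with independent uniform signs takes any given value with probability at most $h^{-1/2}$.
- **Kesten [10].** Suppose a finitely supported complex random variable has all atoms of mass at most $q\le1/2$. Then a sum of $j$ independent copies has all atoms of mass $O(q/\sqrt j)$.

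The complex versions follow from the real ones by projecting onto a generic line.

**Lemma 1.** Let $\xi_1,\dots,\xi_N$ be independent Bernoulli variables with parameter $p\le1/2$, and let $\sigma_j=\pm1$. Suppose no value occurs more than $\ell$ times among $y_1,\dots,y_N\in\mathbb C$. For all $t$ and $z$:

(i) $\Pr(\xi\ne0,\ \sum\sigma_j\xi_jy_j=z)\le4\ell p$.

(ii) If $\ell\le N/4$, then $\Pr(\xi\ne0,\ \sum\sigma_j\xi_j=t,\ \sum\sigma_j\xi_jy_j=z)=O(\ell/(N^2p))$.

*Proof.* Write $X=\sum\sigma_j\xi_jy_j$. Changing $\xi_j$ from 1 to 0 gives $\Pr(\xi_j=1,X=z)\le2p\Pr(X=z-\sigma_jy_j)$. Each value $\sigma_jy_j$ occurs at most $2\ell$ times, so summing over $j$ proves (i).

For (ii), first suppose that all signs are $+1$, and assume only $q=\ell/N\le1/2$. Put $\tau=Np$ and $f(h,z)=\Pr(\sum\xi_j=h,X=z)$. We claim that $f(h,z)=O(q/\tau)$ for all $h\ge1$. Let $Y,Y'$ be independent uniformly chosen entries of $y$. The same change of $\xi_j$ gives
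$$h f(h,z)\le2p\sum_jf(h-1,z-y_j)=2\tau\,\mathbb E f(h-1,z-Y).\tag{3}$$

If $h<\max(2,\tau/2)$, Chernoff's bound gives $\Pr(\sum\xi_j=h-1)\le e^{-\tau/8}$. Then (3) yields $f(h,z)\le2q\tau e^{-\tau/8}=O(q/\tau)$.

Otherwise $h(h-1)\ge\tau^2/8$, and two uses of (3) give $f(h,z)\le32\,\mathbb E f(h-2,z-Y-Y')$. Let $\chi$ range over the compact dual of the additive group generated by the $y_j$, with Haar probability measure, and put $\phi(\chi)=\mathbb E\chi(Y)$. We have
$$|1-p+pw|\le e^{-p(1-\operatorname{Re}w)/2}\quad(|w|=1),\qquad 1-\rho\cos\theta\ge\tfrac14\big[(1-\rho^2)+(1-\cos\theta)\big]\quad(0\le\rho\le1).$$
Fourier inversion, followed by a shift of $\theta$ by $\arg\phi$, therefore gives
$$\mathbb E f(h-2,z-Y-Y')\le\int_0^{2\pi}e^{-\tau(1-\cos\theta)/8}\frac{d\theta}{2\pi}\cdot\int|\phi|^2e^{-\tau(1-|\phi|^2)/8}\,d\chi.$$
The first factor is $O(\tau^{-1/2})$. The second equals $\mathbb E\int|\phi|^{2(1+J)}d\chi$, where $J$ is Poisson with mean $\tau/8$. Now $\int|\phi|^{2j}d\chi$ is the probability that two independent $j$-fold sums of copies of $Y$ agree, which is $O(q/\sqrt j)$ by Kesten's inequality. Since $\mathbb E(1+J)^{-1/2}\le(8/\tau)^{1/2}$, the claim follows.

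For general signs, take the larger sign class, of size $N_1\ge N/2$. The contribution of outcomes with a 1 in this class is $O(\ell/(N_1^2p))$, by conditioning on the other class and using the claim. By (i), the remaining outcomes contribute at most $e^{-N_1p}\cdot4\ell p=O(\ell/(N_1^2p))$. ∎

### B.2 Large level sets

**Lemma 2.** Fix $0<\gamma\le1/100$. With probability $1-k^{-\Omega(n)}$, every solution with $\mu\ne1$ and $x$ non-sparse has all level sets smaller than $\gamma n$.

*Proof.* Put $b=\lfloor\gamma n/2\rfloor$, and suppose $x$ takes the value $\alpha$ at least $\gamma n$ times. Then there are disjoint $b$-sets $B,J$ such that
$$x=\alpha\text{ on }B,\qquad x_j\ne\mu\alpha\text{ for all }j\in J.\tag{4}$$
Indeed, take $J$ in the same level set if $\alpha\ne0$, and in the support if $\alpha=0$. Fix $B$ and $J$, at the cost of a factor $4^n$.

Let $E$ have columns $e_j$ for $j\notin B$, together with $\mathbf 1_B$. Put $N(z)=E^\top M(z)E$. Since $E^\top DE$ is diagonal and positive definite, $\det N(z)$ has at most $n$ roots, all real. Moreover $x\in E\ker N(\mu)$.

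*Step 1. With probability $1-e^{-\Omega(nk)}$, every $\ker N(\mu)$ has dimension at most $b/10$.*

Suppose the dimension is larger. The symmetric matrix $N(\mu)$ has an invertible principal submatrix of size equal to its rank, indexed by some set $I$. Let $R$ be the set of nodes outside $B$ whose indices are not in $I$, so $|R|\ge b/10-1$. The Schur complement vanishes, so
$$a_{ij}=N_{iI}\,N_{II}(\mu)^{-1}N_{Ij}\qquad(i\ne j\text{ in }R).$$

Fix $I$ and condition on all pairs not inside $R$. The right sides become fixed rational functions of $\mu$, of degree at most $n$. If all are constant, they determine $G[R]$. Otherwise one of them is nonconstant, and it takes a value in $\{0,1\}$ at no more than $2n$ points. In either case $G[R]$ must be one of at most $2n$ graphs. Each has probability at most $(1-p)^{\binom{|R|}2}=e^{-\Omega(nk)}$. A union bound over $I$ finishes this step.

*Step 2. Reshuffling.*

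Among any three nodes of $B$, two have $H$-rows that agree on at least $b/3$ columns of $J$. Greedily choose $t=\lfloor b/2\rfloor-1$ disjoint pairs $\{i,i'\}\subset B$ with this property. Call $j\in J$ *active* for such a pair if $h_{ij}=h_{i'j}$ and $\xi_{ij}\ne\xi_{i'j}$. Each agreeing column is active with probability $2p(1-p)\ge p$.

Call a pair *good* if it has at least $bp/6$ active columns. Pairs fail to be good independently, each with probability at most $e^{-bp/24}$. So at least $t/2\ge b/5$ pairs are good, except with probability $e^{-\Omega(nk)}$.

Condition on the active positions and on all flips elsewhere. At the active positions, the differences $a_{ij}-a_{i'j}$ are independent uniform signs. They do not affect $N(z)$, because they preserve the sums $a_{ij}+a_{i'j}$, the degrees outside $B$, and the total degree of $B$. Assume the conclusions above hold and fix a root $\mu$. Subtracting two equations in (2) gives, for each pair,
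$$\sum_j(a_{ij}-a_{i'j})(x_j-\mu\alpha)=0.\tag{5}$$

Start with $K=E\ker N(\mu)$, a complex space on which $\alpha$ is a linear functional. Reveal the good pairs one at a time, intersecting $K$ with the corresponding condition (5). While $K$ contains a vector satisfying (4), Erdős's inequality shows that the next pair lowers $\dim K$, except with conditional probability at most $(bp/6)^{-1/2}$. There can be at most $b/10$ drops. If $x$ survives, at least $b/10$ good pairs therefore cause no drop. This has probability at most $2^n(bp/6)^{-b/20}=k^{-\Omega(n)}$, which absorbs the union bounds over $\mu$, $B$ and $J$. ∎

### B.3 Proof of Theorem 1

We may assume $\delta<1/4$. Put $\beta=\delta/30$ and $n_0=\lceil4/(\beta p)\rceil$. Since $k\ge c\log n$, we have $n_0=o(n)$ and $n^{n_0}=e^{O(n)}$. We use two typical properties of the flips.

- **(T1)** Any two disjoint sets, of sizes $n_0$ and at least $\beta n$, are joined by a flipped pair.
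- **(T2)** $\sum_i|\deg i-\mathbb E\deg i|\le5n\sqrt k$.

Property (T1) fails with probability at most $4^ne^{-4n}$. For (T2), fix signs $s_i$. The sum $\sum_is_i(\deg i-\mathbb E\deg i)$ is a sum of independent centered terms, one per pair, each bounded by 2, with total variance at most $2nk$. Bernstein's inequality and a union bound over the signs show that (T2) fails with probability at most $2^ne^{-5n}$.

For a set $R$ of size $r$, call an integer vector $(d_i)_{i\in R}$ *admissible* if $\sum_{i\in R}|d_i-\mathbb E\deg i|\le5n\sqrt k$. The integers $\lfloor|d_i-\mathbb E\deg i|/\sqrt k\rfloor$ can be chosen in at most $2^{6n}$ ways, and each leaves at most $4\sqrt k$ values of $d_i$. Hence
$$\text{there are at most }2^{8n}k^{r/2}\text{ admissible vectors.}\tag{6}$$

The plan is to let some rows of (2) determine a solution and to test it against the remaining rows.

**Lemma 3.** Let $(\mu,x)$ be a solution with $x$ in a subspace $W\subseteq\mathbb C^n$ of dimension $m$. There is an $m$-set $I\subseteq[n]$ with two properties.

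(i) The determinant of $y\mapsto(M(z)y)_I$ on $W$ is a nonzero polynomial in $z$, of degree at most $n$, that vanishes at $\mu$.

(ii) If $y\in W$ and $(M(\mu)y)_I=0$, then $M(\mu)y=0$.

*Proof.* Since $\det M(z)\not\equiv0$, the restriction of $M(z)$ to $W$ has rank $m$ over $\mathbb C(z)$. Choose a maximal independent set of rows of this restriction at $z=\mu$. These rows remain independent over $\mathbb C(z)$. Extend them to $m$ rows that are independent over $\mathbb C(z)$. The determinant vanishes at $\mu$ because $x$ lies in the kernel. ∎

The rows indexed by $I$ depend only on the pairs that meet $I$.

**Lemma 4.** Let $R\subseteq[n]$ have size $r\ge\delta n$, and condition on all pairs not inside $R$. Fix $\mu$, integers $(d_i)_{i\in R}$, and a vector $y\in\mathbb C^n$ whose level sets have size at most $\beta n/4$. Let $\ell_i$ be the size of the level set containing $i$. Then
$$\Pr\big(\text{(T1) holds, and }\deg i=d_i,\ (M(\mu)y)_i=0\text{ for all }i\in R\big)\le e^{O(n)}n^{-r}k^{-4r/5}\prod_{i\in R}\ell_i.$$
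If at least half of the nodes of $R$ are singletons of $y$, the product may be omitted.

*Proof.* Put $s=\lfloor r/10\rfloor\ge3\beta n-1$. Order $R$ by increasing $\ell_i$. Let $X_0\subset X$ consist of the first $n_0$ and the first $s$ nodes. Let $\ell'$ and $\ell''$ be the maxima of $\ell_i$ on $X_0$ and on $X$.

Assume (T1). Fewer than $\beta n$ nodes outside $X_0$ have no flip into $X_0$. So there is an $s$-set $S\subseteq R\setminus X_0$, with $|S\cap X|\ge\beta n$, each of whose nodes has a flip into $X_0$. Next, fewer than $n_0$ nodes outside $S\cap X$ have no flip into $S\cap X$. So there is a set $S'\subseteq R\setminus(X_0\cup S)$ of size $r-s-2n_0$, each of whose nodes has a flip into $S\cap X$.

Fix $S$ and $S'$, at the cost of a factor $3^n$. The required equations prescribe both $\sum_ja_{ij}$ and $\sum_ja_{ij}y_j$ for each $i\in R$. Reveal the pairs inside $R$ in three rounds.

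1. Reveal all pairs outside $S'\times(S\cap X)$ and $S\times X_0$.
2. Reveal $S'\times(S\cap X)$. The rows indexed by $S'$ are now decided, independently of one another. By Lemma 1(ii), each has its required flip and satisfies both equations with probability $O(\ell''/(nk))$.
3. Reveal $S\times X_0$. The rows indexed by $S$ are decided independently. By Lemma 1(i), each succeeds with probability at most $4\ell'k/n$.

The probability is therefore at most
$$e^{O(n)}\Big(\frac{\ell''}{nk}\Big)^{r-s-2n_0}\Big(\frac{\ell'k}{n}\Big)^s\le e^{O(n)}n^{-r}k^{-r+2s}(\ell')^s(\ell'')^{r-s}.$$
Here $2s\le r/5$, and the ordering gives $(\ell')^s(\ell'')^{r-s}\le n^{n_0}\prod_{i\in R}\ell_i$. If half of $R$ consists of singletons, then $\ell'=\ell''=1$. ∎

**Lemma 5.** The probability that (T1) and (T2) hold and that some solution has at most $(1-\delta)n$ level sets, all of size at most $\beta n/4$, is $k^{-\Omega(n)}$.

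*Proof.* Fix the partition $\mathcal P$ into level sets. Let it have $m$ blocks, and put $r=n-m\ge\delta n$. Let $W$ be the space of vectors constant on its blocks. Fix an $m$-set $I$, put $R=[n]\setminus I$, and condition on all pairs not inside $R$.

The polynomial in Lemma 3(i) is now determined, and we discard this case if it is zero. For each of its at most $n$ roots $\mu$, fix a vector $y\in W$ with level partition exactly $\mathcal P$ and $(M(\mu)y)_I=0$, if one exists.

Suppose a solution with partition $\mathcal P$ exists and $I$ is the set supplied by Lemma 3. Then one of these vectors $y$ exists and satisfies $M(\mu)y=0$. By Lemma 4 and (6), summed over $I$ and $\mu$, the partition $\mathcal P$ contributes at most
$$e^{O(n)}n^{-r}k^{-3r/10}\prod_{B\in\mathcal P}|B|^{|B|}.$$
Summing over partitions with $m$ blocks, we have
$$\sum_{\mathcal P}\prod_{B\in\mathcal P}|B|^{|B|}=\frac{n!}{m!}\sum_{\substack{b_1+\dots+b_m=n\\ b_j\ge1}}\ \prod_j\frac{b_j^{b_j}}{b_j!}\le n^r(2e)^n.$$
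The total over all $m$ is $e^{O(n)}k^{-3\delta n/10}=k^{-\Omega(n)}$. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $\gamma=\beta/16$, and Lemma 5 with $\delta/4$ in place of $\delta$. Outside an event of probability $O(e^{-2n})$, properties (T1) and (T2) hold, and every non-sparse solution with $\mu\ne1$ has more than $n-\delta n/4$ level sets, each of size at most $\beta n/4$. A level set of size $b\ge2$ satisfies $b\le2(b-1)$. So every such $x$ satisfies:

$(*)$ All level sets have size at most $\beta n/4$, and fewer than $\delta n/2$ coordinates are not singletons.

Suppose $u=D^{1/2}x$ has $r=\lceil\delta n\rceil$ disjoint pairs $(i,j)$ with $u_j=\zeta u_i$. There are at most $2^nn^r$ choices for the pairs and at most $n^2$ for $\zeta$. Fix them. Then $x$ lies in the $(n-r)$-dimensional space
$$W=\{y:\sqrt{D_{jj}}\,y_j=\zeta\sqrt{D_{ii}}\,y_i\text{ for each chosen pair}\}.$$

Fix a set $I$ of size $n-r$, put $R=[n]\setminus I$, and condition on all pairs not inside $R$. This determines the degrees in $I$. Fix also an admissible vector $(d_i)_{i\in R}$, and define $W$ using these values as the degrees in $R$. Now $W$ and the polynomial in Lemma 3(i) are determined, and we discard this case if the polynomial is zero. For each root $\mu$, fix $y\in W$ satisfying $(*)$ and $(M(\mu)y)_I=0$, if one exists.

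When $I$ is the set from Lemma 3 and the $d_i$ are the true degrees, one of these vectors exists and solves $M(\mu)y=0$. By $(*)$, at least half of $R$ consists of singletons of $y$, so Lemma 4 applies without the product. With (6), the total probability is at most
$$e^{O(n)}\cdot n^r\cdot k^{r/2}\cdot n^{-r}k^{-4r/5}=k^{-\Omega(n)}.$$
All the failure probabilities sum to less than $e^{-n}$. ∎

### B.4 Proof of Theorem 2

Call a nonempty set $S$ *null* if some $x\in\mathbb C^n$ with support exactly $S$ has $(Ax)_i=0$ for all $i\notin S$. By (2), the support of every eigenvector of $L$ is null. The union of two null sets is null, as a generic linear combination shows. Let $c\le1$ and put $m_0=n^{1-c/2}$.

**Lemma 6.** Let $\pi_m$ be the probability that a null set of size $m$ exists.

(i) If $m_0<m\le n/100$, then $\pi_m\le e^{-\sqrt n}$.

(ii) If $k-\log n\to\infty$, there is $\eta=o(1)$ such that $\pi_m\le\eta^m/m!+e^{-0.09n}$ for all $m\le\sqrt n$.

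*Proof.* Fix $S$ with $|S|=m\le n/100$. The rows $(a_{ij})_{j\in S}$ for $i\notin S$ are independent. Reveal them in turn, and let $K\subseteq\mathbb C^S$ be the common kernel of the rows seen so far. Call $K$ *alive* if it contains a vector with no zero entry. If $S$ is null, then $K$ is alive at the end.

*Case $mp>1/4$.* Write each flip as the product of a Bernoulli$(2p)$ variable and an independent fair bit. This shows that a row annihilates a given vector with no zero entry with probability at most $(1+(1-2p)^m)/2<0.81$. So each row multiplies the conditional expectation of $\mathbf 1_{\rm alive}100^{\dim K}$ by at most $0.81+0.01$. Hence
$$\pi_m\le\binom nm100^m\,0.82^{0.99n}\le(10^4e)^{n/100}\,0.82^{0.99n}\le e^{-0.09n}.$$

*Case $mp\le1/4$.* Use the weight $\mathbf 1_{\rm alive}4^{\dim K}$, and let $g$ be the unperturbed version of the next row.

- If $g$ annihilates $K$, then a single flip forces a coordinate to vanish on the new kernel. Exactly one flip occurs with probability at least $mp(1-mp)$.
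- If $g$ does not annihilate $K$, then the dimension drops unless a flip occurs. The expected weight is multiplied by at most $1/4+mp\le1/2$.

In both cases the factor is at most $1-mp(1-mp)$. Thus
$$\pi_m\le\frac1{m!}\Big(4n\,e^{-(n-m)p(1-mp)}\Big)^m.\tag{7}$$

We have $(n-m)p(1-mp)\ge2k/3$. For $m>m_0$, this gives $\pi_m\le(4e\,n^{-c/6})^m\le e^{-\sqrt n}$, proving (i).

For (ii), if $k\ge3\log n$, the bracket in (7) is at most $4/n$. If $k<3\log n$ and $m\le\sqrt n$, then $(n-m)p(1-mp)=k-o(1)$, so the bracket is at most $5ne^{-k}$. Take $\eta=5\max(1/n,ne^{-k})$. ∎

Let $\mathcal G$ be the event that all of the following hold.

- The conclusion of Theorem 1 holds with $\delta=1/400$.
- No null set has size in $(m_0,n/100]$.
- Any two disjoint sets of more than $n/100$ nodes are joined by an edge of $G$.

The last condition fails with probability at most $4^n(1-p)^{n^2/10^4}$. Thus $\Pr(\mathcal G)\ge1-e^{-\Omega(\sqrt n)}$.

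On $\mathcal G$, let $Z$ be the union of all null sets of size at most $n/100$. Since $2m_0\le n/100$, adding these sets one at a time shows that $|Z|\le m_0$ and that $Z$ is null or empty. Consequently, *an eigenvector is sparse exactly when it is supported in $Z$.* Every component of $G$ is null, so there is exactly one component $C$ of size greater than $n/100$, and all the others lie in $Z$.

*Proof of (c).* Work on $\mathcal G$, and let $\Sigma$ be a symmetry of an eigenspace $V$. It preserves sparsity, so it preserves $V_Z$ and the orthogonal complement $V_1$ of $V_Z$ in $V$. If $V=\ker L$, then $V_1$ is spanned by the nonnegative vector $D^{1/2}\mathbf 1_C$, which $\Sigma$ must fix.

Now let the eigenvalue be nonzero, and suppose $\Sigma$ acts nontrivially on $V_1$. Then $\Sigma u=\zeta u$ for some nonzero $u\in V_1\otimes\mathbb C$ and some $\zeta\ne1$. As an eigenvalue of a permutation matrix, $\zeta$ is a root of unity of order at most $n$. The vector $u$ is not sparse, since otherwise its real and imaginary parts would lie in $V_1\cap V_Z=0$.

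Write the relation as $u_{\sigma(i)}=\zeta u_i$ for a permutation $\sigma$. The vector $u$ vanishes at each fixed point of $\sigma$. By Theorem 1 with the root of unity $1$, there are at most $3\delta n+1$ fixed points. The other cycles supply at least $(n-3\delta n-1)/3>\delta n$ disjoint pairs $(i,\sigma(i))$. This contradicts Theorem 1.

*Proof of (a).* Take $c=1$. By Lemma 6(ii), whp $Z$ is empty, so the argument for (c) applies with $V_1=V$.

*Proof of (b).* For $np=\log n+a$ with $a$ fixed, the number of isolated nodes of $G(n,p)$ converges in law to a Poisson variable with mean $e^{-a}$ [5, Chapter 3]. By monotonicity, two isolated nodes $i,j$ exist with probability bounded away from zero whenever $np\le\log n+a$. Their transposition preserves $\ker L$ and moves $e_i\in\ker L$. ∎

### B.5 Proof of Theorem 3

The tree depends only on $P=UU^\top$. Relabelling by $\Pi$ gives an isomorphic tree in which each leaf basis $B$ becomes $\Pi B$. In particular, the decision to use the fallback is invariant.

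Suppose the fallback is not used. Two minimal leaves $B,B'$ have the same sorted rows, so $B'=\Sigma B$ for a permutation matrix $\Sigma$. Since both span $V$, this $\Sigma$ is a symmetry. Conversely, if $\Sigma$ is a symmetry and $B$ is minimal, then $\Sigma B$ is a minimal leaf. The minimal bases therefore form one orbit under the symmetries of $V$. This proves the identity in Definition 1. The orbit is a single basis exactly when $V$ is canonizable.

For the fallback, we use Babai's theorem [3] that graphs on $n$ nodes can be canonically labelled deterministically in time $e^{(\log n)^{O(1)}}$. Replace the entries of $P$ by their ranks among its distinct entries, and use the standard polynomial-size encoding of coloured graphs. This gives a permutation matrix $\Gamma$ such that $P^*=\Gamma P\Gamma^\top$ is unchanged by relabelling the input.

Return $\Gamma^\top B^*$, where $B^*$ is obtained by applying Gram–Schmidt to the columns of $P^*$ in order. If $\Gamma'$ is the labelling of $\Pi P\Pi^\top$, then $\Sigma=\Pi^\top\Gamma'^\top\Gamma$ commutes with $P$ and is therefore a symmetry. The two outputs satisfy $\Gamma'^\top B^*=\Pi\Sigma\Gamma^\top B^*$, as required.

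Finally, $V$ is not canonizable exactly when some symmetry maps a node $i$ to a node $j$ with $Pe_i\ne Pe_j$. This is decided by computing the canonical form of $P$ with each node marked in turn.

Choose $T(n)=e^{(\log n)^{O(1)}}$ with $T(n)>n+1$ to bound the time of the fallback. Each tree node takes polynomial time, so the total is
$$n^{O(1)}\min(\text{tree size},T(n)).\tag{8}$$
∎

### B.6 Proof of Theorem 4

Take $c=1$, work on $\mathcal G$, and consider any eigenspace $V$. We claim that after a pivot $i\notin Z$, the residual is supported in $Z$.

The vector $v=P'e_i$ lies in $V$ and has $v_i=\|P'e_i\|^2>0$. It is therefore not supported in $Z$, and so it is not sparse. If the eigenvalue is nonzero, fewer than $3n/400$ coordinates of $v$ are not singletons. By (1), every vector of the new residual is sparse, and hence supported in $Z$. If $V=\ker L$, then $i\in C$. The new residual vanishes at $i$, and hence on all of $C$. This proves the claim.

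By (1), the pivots along a path are distinct. By the claim, at most one of them lies outside $Z$. Writing $m=|Z|$, the tree therefore has at most
$$n\sum_{j=0}^{m+1}\frac{(m+1)!}{(m+1-j)!}\le e\,n\,(m+1)!$$
nodes.

*Proof of (a).* Whp $Z$ is empty, so the first pivot leaves a zero residual and there are at most $n$ leaves. Work with the rows of $U$ as vectors in $\mathbb R^d$. Each leaf costs $O(nd^2)$ operations for projection, Gram–Schmidt and forming the basis, and $O(nd\log n)$ for sorting and comparison. All eigenspaces are canonizable by Theorem 2(a).

*Proof of (b).* By Lemma 6(ii),
$$\mathbb E\big[(|Z|+1)!\,\mathbf 1_{\mathcal G}\big]\le1+\sum_{1\le m\le\sqrt n}\Big((m+1)\eta^m+(m+1)!\,e^{-0.09n}\Big)=O(1).$$
The complement of $\mathcal G$ contributes at most $T(n)e^{-\Omega(\sqrt n)}=o(1)$ to the expectation of the minimum in (8). Summing over the at most $n$ eigenspaces gives expected time $n^{O(1)}$. ∎
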